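# Signal injection is asymptotically optimal for low-speed sensorless control under small noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensorless drives inject an oscillating voltage to locate the rotor at low speed. This paper asks whether any other control law could do better. We consider a Permanent-Magnet Synchronous Motor with a known, uniformly convex magnetic energy, started on its target. Its voltages and measured currents carry white noise of size $\varepsilon$, and its load drifts as a Brownian motion of size $\varepsilon$. A clipped quadratic tracking cost is averaged over a horizon much longer than $\varepsilon^{-2/3}$ and at most $\varepsilon^{-1}$. At speeds of order $\varepsilon^{2/3}$, and provided the current can change the torque, the least cost over all causal laws is $(c+o(1))\varepsilon^{4/3}$ with $c$ explicit. It is reached by an observer-based feedback plus one sinusoid, whose amplitude falls to zero at an explicit critical speed. The result follows from a theorem on control-affine systems with a family of indistinguishable equilibria, under stabilizability, detectability and identifiability assumptions.

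## I. Introduction

A Permanent-Magnet Synchronous Motor (PMSM) without a position sensor must be located from its currents. At standstill, equilibria with different rotor positions and suitably different loads carry the same voltages and currents [1], [2]. Drives therefore add an oscillating voltage and read the position in the response [3]. The oscillation causes losses and torque ripple, so one must decide how much to inject, at what frequency, and up to what speed. Behind these choices lies the question of whether injection is the right method at all.

Jebai, Malrait, Martin and Rouchon [1] used averaging to explain what injection reveals about a saturated motor, and their approach was developed in [4], [5]. Other schemes inject at low frequency [6], or combine injection with a back-EMF observer [7]. Time-varying excitation also stabilizes general observable systems [8]. These works study particular laws and do not bound what the others can achieve. Such a bound belongs to dual control [9], where optimal laws are rarely known. For linear dynamics with bilinear observations, certainty equivalence can be suboptimal [10], [11]. For constant unknown parameters, there are regret lower bounds based on Fisher information [12], and a sharp constant in a scalar model without dynamics [13]. We know of no matching upper and lower bounds for a nonlinear, partially observed system near an unobservable equilibrium.

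This paper makes two contributions, both for a known model, small noise, a start on the target and the horizons stated in the abstract. The first is the exact asymptotic optimal cost for a class of systems with indistinguishable equilibria. The lower bound covers every causal law, including adaptive, randomized and large-amplitude probing, and finitely many sinusoids come arbitrarily close to it. The second is an explicit solution for the saturated PMSM. It gives the best frequency, direction and amplitude, and the speed above which injection should stop. It also shows that below this speed every asymptotically optimal law has the ripple of an injection.

Some ingredients are borrowed. The reduction to finitely many sinusoids comes from optimal input design [14]. The trade of information against cost appears in [12]. Filtering errors were bounded by shifting the noise in [15], and filtering models were compared in total variation in [16].

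Section II states the result for the motor, and Section III the general theorem. Section IV constructs the control law, Section V proves the lower bound, and Section VI returns to the motor.

## II. Sensorless control of the saturated PMSM with noise

### A. Notations

$M_z$ is the plane rotation of angle $z$, and $\mathcal K:=M_{\pi/2}$. Complex amplitudes are underlined, $\jmath^2=-1$, and $|x|_Q^2:=x^*Qx$. The sign $\lesssim$ hides a constant independent of $\varepsilon$. Throughout,
$$a:=\varepsilon^{2/3}.$$

### B. Energy-based model

We write the model of [1] in a frame rotating at a constant reference speed $\omega_c$, and add noise. With $z:=\theta-\omega_ct$ the position error,
$$
\begin{aligned}
d\psi&=(u-Ri-\omega_c\mathcal K\psi)\,dt+\varepsilon\sigma_u\,dw_u,\\
J\,d\omega&=(\mathcal T-\tau)\,dt,\qquad dz=(\omega-\omega_c)\,dt,\\
d\tau&=\varepsilon\sigma_\tau\,dw_\tau,\qquad\quad\ \ dy=i\,dt+\varepsilon\,dv .
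\end{aligned}\tag{1}
$$
Here $\psi$ is the total stator flux, $u$ the voltage, $\tau$ the load and $y$ the measurement. The current and the torque are
$$i=M_z\nabla\mathcal H(M_z^T\psi-\phi_m),\qquad \mathcal T=i^T\mathcal K\psi,$$
where $\phi_m$ is the magnet flux. Constant factors have been absorbed in $J$ and $\tau$. The processes $w_u,w_\tau,v$ are independent standard Brownian motions, and $R,J,\sigma_u,\sigma_\tau>0$. The energy $\mathcal H$ is smooth with uniformly positive definite Hessian, and otherwise arbitrary.

Regard $\psi$ and $\mathcal T$ as functions of $(i,z)$, and set
$$L:=\partial_i\psi,\qquad E:=\partial_z\psi=\mathcal K\psi-L\mathcal Ki=\nabla_i\mathcal T,\qquad k_s:=-\partial_z\mathcal T .$$
In the notation of [1], $L^{-1}$ is the saliency matrix $\mathcal S$ and $E=\mathcal K\Phi$. These quantities are evaluated at an operating point $(\bar i,0)$, with flux $\bar\psi$ and torque $\bar\tau$. We assume $E\neq0$, which means that the current can change the torque.

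### C. The control problem

Let $i^\star(\tau)$ be a smooth bounded current reference, with $i^\star(\bar\tau)=\bar i$ and $\mathcal T(i^\star(\tau),0)=\tau$ near $\bar\tau$. The tracking error is
$$\rho:=(x_r,u_r),\qquad x_r:=(i-i^\star(\tau),\ \omega-\omega_c,\ z),\qquad u_r:=u-Ri^\star(\tau)-\omega_c\mathcal K\bar\psi .$$
Let $\rho_c$ be $\rho$ with $x_r$ projected on the unit ball. This clipping prevents a very rare loss of synchronism from dominating the cost. For a fixed $Q\succ0$, the running cost is $\ell:=|\rho_c|_Q^2$, and
$$\Xi_\varepsilon:=\frac1{T_\varepsilon}\,\mathbb E\int_0^{T_\varepsilon}\rho_c\rho_c^T\,dt,\qquad \mathcal J_\varepsilon:=\operatorname{tr}(Q\,\Xi_\varepsilon).\tag{2}$$
We assume
$$aT_\varepsilon\to\infty,\qquad T_\varepsilon\le1/\varepsilon .\tag{3}$$
The horizon is thus long compared with the estimation time, which will be of order $1/a$, while the load changes little.

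The motor starts from $x_r=0$, $\tau=\bar\tau$. A *control law* is any measurable function of time, of the past of $y$ and of an independent random seed. It takes values in a disc $|u|\le u_{\max}$, with $u_{\max}>R|\bar i|$. Closed loops are understood in the weak sense.

### D. The optimal cost

The small-signal impedance at standstill is
$$\mathcal Z:=RI+\jmath\Omega L+\frac{\jmath\Omega\,EE^T}{k_s-J\Omega^2}.$$
A current oscillation $\underline i$ at frequency $\Omega>0$ produces the error
$$\underline\rho=(\underline i,\ \jmath\Omega\underline z,\ \underline z,\ \mathcal Z\underline i),\qquad \underline z=E^T\underline i/(k_s-J\Omega^2).$$
We call this oscillation a *tone*, and $\frac12|\underline\rho|_Q^2$ its *price*. The best ratio of information to price will be shown to be
$$\kappa:=\sup_{\Omega,\ \underline i\ne0}\ \frac{(\partial_z\mathcal Z\,\underline i)^*\Big(\mathcal Z\mathcal Z^*+\sigma_u^2I+\dfrac{\sigma_\tau^2EE^T}{(k_s-J\Omega^2)^2}\Big)^{-1}(\partial_z\mathcal Z\,\underline i)}{|\underline\rho|_Q^2}.\tag{4}$$
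Tones at $J\Omega^2=k_s$ are included by continuity. A tone attaining $\kappa$ is called *optimal*. Finally, set
$$\Lambda_0:=\frac{|E|^2}{R^2+\sigma_u^2},\qquad \frac1S:=\Lambda_0+\frac{k_s^2}{\sigma_\tau^2},\qquad D:=\Big(k_s\frac{di^\star}{d\tau},\,0,\,1,\,Rk_s\frac{di^\star}{d\tau}\Big),$$
$$q:=|D|_Q^2,\qquad \nu_c:=\Lambda_0^{-1/2}\big(\tfrac12\kappa q\sqrt S\big)^{1/3}.$$

**Theorem 1.** *Under the above assumptions, $0<\kappa<\infty$ and an optimal tone exists. Let $\omega_c=\nu\varepsilon^{2/3}$ with $\nu$ fixed.*

*(i) The infimum of $\mathcal J_\varepsilon$ over all control laws is $(c+o(1))\,\varepsilon^{4/3}$, where*
$$c=\frac{\Lambda_0}{\kappa}\times\begin{cases}3\nu_c^2-\nu^2,&|\nu|\le\nu_c,\\[2pt] 2\nu_c^3/|\nu|,&|\nu|\ge\nu_c.\end{cases}$$

*(ii) The law (17) below achieves this value. It injects $\varepsilon^{2/3}$ times one optimal tone, of price*
$$\mathcal P^\star:=\Lambda_0(\nu_c^2-\nu^2)_+/\kappa .$$

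*(iii) For any laws with $\varepsilon^{-4/3}\mathcal J_\varepsilon\to c$, every limit point of $\varepsilon^{-4/3}\Xi_\varepsilon$ equals $P^\star DD^T+\Xi^\circ$. Here*
$$P^\star:=\frac{\sqrt{S/\Lambda_0}}{\max(|\nu|,\nu_c)},$$
*and $\Xi^\circ$ is a convex combination of the matrices $\frac12\operatorname{Re}\underline\rho\,\underline\rho^*$ of optimal tones of price $\mathcal P^\star$.*

The theorem has the following consequences.

- The injected amplitude should be proportional to $(\nu_c^2-\nu^2)_+^{1/2}$. The variance $a^2P^\star$ of the slow position error is then constant below the critical speed.
- Injection cannot be avoided below that speed. The ripple $(u-Ri-\omega_c\mathcal K\bar\psi,\ \omega-\omega_c)$ is a linear function of $\rho$ that vanishes on $D$ and on no nonzero tone. By (iii), its clipped mean square under optimal laws is of exact order $\varepsilon^{4/3}$ if $|\nu|<\nu_c$, and is $o(\varepsilon^{4/3})$ otherwise.
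- For a fixed voltage amplitude $\underline u$ and large $\Omega$, the numerator of (4) is $|\partial_z\mathcal S\,\underline u/\Omega|^2+O(\Omega^{-3})$. This is the squared sensitivity of the signal demodulated in [1]. Formula (4) also counts the mechanical response, which is why saliency is not assumed.

## III. Systems with indistinguishable equilibria

### A. Assumptions

Consider now a smooth controlled diffusion with state $(x_r,\tau)$, which starts at the origin and does not explode under bounded inputs. The vector $\tau$ of loads satisfies $d\tau=\varepsilon\sigma_0\,dw$. The output is observed in white noise of size $\varepsilon$. Near the origin, in some coordinates $x$ centred there, the system reads
$$dx=\big(f(x,u)+\mu g(x)+\varepsilon^2g_0(x)\big)dt+\varepsilon\Sigma(x)\,dw,\qquad dy=Cx\,dt+\varepsilon\,dv .\tag{5}$$
Here $f$ is affine in $u$, $g(0)=0$, and $\mu=\nu a$ with $\nu$ fixed. The term $g_0$ accommodates Itô corrections. The set of allowed inputs contains a fixed neighbourhood of $0$ and is bounded uniformly in $\varepsilon$. Write $A:=\partial_xf(0,0)$ and $\Sigma:=\Sigma(0)$.

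**(A1)** There is a smooth bounded $u^\star(\tau)$, with $u^\star(0)=0$, such that near the origin $f$ vanishes whenever $\rho:=(x_r,u_r)=0$, where $u_r:=u-u^\star(\tau)$. The linearization $\dot x_r=A_rx_r+B_ru_r$ of $\dot x=f$ is stabilizable.

**(A2)** The coordinates split as $x=(\xi,z)$, with $z\in\mathbb R^d$. We have $Cx=C_1\xi$, and near the origin the condition $f(x,u)=0$ does not depend on $z$.

So $z$ labels equilibria with the same input and output. With $n:=\binom0{I_d}$, we have $An=0$ and $Cn=0$. Let $A_1$ be the $\xi\xi$ block of $A$.

**(A3)** The pair $(C_1,A_1)$ is detectable, and the pair $(A,\Sigma)$ is stabilizable.

Control laws, cost and horizon are as in Section II-C.

### B. State feedback and observer error

Linear-quadratic theory provides $\Pi\succeq0$, $\mathcal R\succ0$ and $K$, with $A_r+B_rK$ Hurwitz, such that
$$|\rho|_Q^2+2x_r^T\Pi(A_rx_r+B_ru_r)=|V|_{\mathcal R}^2,\qquad V:=u_r-Kx_r .\tag{6}$$
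Thus $V=u-\alpha(x)$, where $\alpha:=u^\star(\tau)+Kx_r$. Let $W(s)$ be the stable transfer function from $V$ to $\rho$ in the linearized system. At the origin, set
$$D:=\partial_z\rho,\qquad K_z:=\partial_z\alpha,\qquad N_g:=\partial_zg,\qquad q:=D^TQD .$$
The columns of $D$ are linearized equilibria. Hence $D=-W(0)K_z$, and (6) gives $q=K_z^T\mathcal RK_z$.

The matrix $\partial_zf$ is affine in $u$ and vanishes at every equilibrium, in particular when $\rho=0$. Therefore
$$\partial_zf=N(\rho)+O(|x||\rho|),$$
with $N$ linear. Since $(A_r\ B_r)$ is onto, the equilibria form a manifold with tangent space $\{A_rx_r+B_ru_r=0\}$, and $N$ vanishes on this space. In particular,
$$N(W(0)V)=0\ \text{ for all }V,\qquad N(Dz)=0\ \text{ for all }z.\tag{7}$$

Fix $G_1$ with $A_1-G_1C_1$ Hurwitz. Given a bounded $G_2(t)$, put $G:=\binom{G_1}{G_2}$ and consider the observer
$$d\hat x=\big(f(\hat x,u)+\mu g(\hat x)\big)dt+G(dy-C\hat x\,dt),\qquad \hat x(0)=x(0).\tag{8}$$
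Let $e=(e_\xi,e_z):=x-\hat x$ and $r:=|x|+|e|$.

**Lemma 1.** *While $x$ and $\hat x$ stay in a small ball,*
$$dx_r=(A_rx_r+B_ru_r+h)\,dt+\varepsilon\Sigma_r(x)\,dw,\qquad |h|\lesssim|x||\rho|+a|x|+\varepsilon^2,\tag{9}$$
$$de=\big((A-GC)e+p\big)dt+\varepsilon\big(\Sigma(x)\,dw-G\,dv\big),\qquad p=(N(\rho)+\mu N_g)e_z+p_1,\tag{10}$$
$$|p_1|\lesssim(r+|\rho|+a)|e_\xi|+r(|\rho|+|e|+a)|e|+\varepsilon^2,\tag{11}$$
$$V=u-\alpha(\hat x)-K_ze_z+O(|e_\xi|+r|e|).\tag{12}$$

*Proof.* Equation (9) holds because $f$ is affine in $u$ and vanishes when $\rho=0$. Equation (12) is Taylor's formula.

For (10) and (11), move from $\hat x$ to $x$ by changing first $\xi$ and then $z$. On the first segment, $\partial_\xi(f+\mu g)$ differs from $\partial_\xi f(0,0)$ by $O(r+|\rho|+a)$. At the point $x-\vartheta ne_z$ of the second segment, the tracking error is $\rho-\vartheta De_z+O(r|e|)$. By (7), $\partial_z(f+\mu g)$ there equals $N(\rho)+\mu N_g+O(r(|\rho|+|e|+a))$. ∎

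### C. The information in an injection

For real $\Omega$, define the Hermitian matrix $Y_\Omega\succeq0$ by
$$b^*Y_\Omega b:=\min\big\{|w|^2+|Cx|^2:\ \jmath\Omega x=Ax+\Sigma w+b\big\}.\tag{13}$$
This is the least noise energy that can mask a forcing $b$.

**Lemma 2.**

*(a) There is a matrix $\Gamma_\Omega$ such that $(A^T+\jmath\Omega)Y_\Omega=C^T\Gamma_\Omega$ and $Y_\Omega\Sigma\Sigma^TY_\Omega+\Gamma_\Omega^*\Gamma_\Omega=Y_\Omega$.*

*(b) For $\Omega\ne0$, we have $n^TY_\Omega=0$. The minimizer is unique and continuous in $\Omega$, and it satisfies $|w|+|\xi|+|\Omega||z|\lesssim|b|$ uniformly in $\Omega$.*

*(c) The matrix $n^TY_0n$ is positive definite.*

*Proof.* The constraint is onto by (A3). The Lagrange conditions are $w=-\Sigma^T\lambda$ and $(A^T+\jmath\Omega)\lambda=-C^TCx$, with $\lambda=Y_\Omega b$. Setting $\Gamma_\Omega b:=-Cx$ gives (a). Multiplying its first identity by $n^T$ gives $\jmath\Omega\,n^TY_\Omega=0$.

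For $\Omega\neq0$, the last $d$ rows of the constraint only determine $z$. In the other rows, a stabilizing feedback from $\xi$ to $w$ gives a feasible point with cost $\lesssim|b|^2$. Adding $G_1C_1\xi$ to both sides of these rows gives $|\xi|\lesssim|w|+|C_1\xi|+|b|$. This proves the bounds and uniqueness. The Lagrange system is then invertible, which gives continuity.

Finally, if $z^Tn^TY_0nz=0$, then $Ax=-nz$ and $Cx=0$ for some $x$. Detectability forces $\xi=0$, and hence $z=0$. ∎

Completing the square defines $d\times d$ matrices $S\succ0$, $F$ and $\Lambda_0\succeq0$ through
$$|N_gz-n\dot z|^2_{Y_0}=|\dot z-Fz|^2_{S^{-1}}+|z|^2_{\Lambda_0}.\tag{14}$$
That is, $S^{-1}=n^TY_0n$, $F=Sn^TY_0N_g$ and $\Lambda_0=N_g^TY_0N_g-F^TS^{-1}F$.

A *tone* is a pair $(\Omega,\underline\rho)$ with $\Omega>0$ and $\underline\rho=W(\jmath\Omega)\underline V$ for some $\underline V$. These are the harmonic motions of the linearized system. The *price* and the *information* of a tone are
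$$\tfrac12|\underline\rho|_Q^2=\tfrac12|\underline V|_{\mathcal R}^2\qquad\text{and}\qquad\tfrac12\operatorname{Re}N(\underline\rho)^*Y_\Omega N(\underline\rho),$$
where the equality follows from (6).

An *injection* is a finite, possibly empty, family of tones with distinct frequencies. Its price $\mathcal P$ and its information $\Lambda$ are the sums over its tones. It is *sufficient* if $\Lambda_t:=\nu^2\Lambda_0+\Lambda\succ0$.

**(A4)** A sufficient injection exists.

When $\Lambda_t\succ0$, the Riccati equation
$$S+\nu(FP+PF^T)=P\Lambda_tP\tag{15}$$
has a unique solution $P(\Lambda)\succ0$, which is continuous in $\Lambda$. The matrix $A_c:=\nu F-P\Lambda_t$ is Hurwitz, and
$$A_cP+PA_c^T+S+P\Lambda_tP=0.\tag{16}$$

### D. Main result

Let $c$ be the infimum of $\mathcal P+\operatorname{tr}(qP(\Lambda))$ over sufficient injections. At most $d(d+1)/2$ tones are needed. Indeed, choosing the squared amplitudes to minimize $\mathcal P$ at fixed $\Lambda$ is a linear program with that many equality constraints.

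**Theorem 2.** *Assume (A1)–(A4) and (3).*

*(i) For every sufficient injection, the law (17) satisfies $\limsup\varepsilon^{-4/3}\mathcal J_\varepsilon\le\mathcal P+\operatorname{tr}(qP(\Lambda))$.*

*(ii) Every family of control laws satisfies $\liminf\varepsilon^{-4/3}\mathcal J_\varepsilon\ge c$.*

*Hence $\inf\mathcal J_\varepsilon=(c+o(1))\,\varepsilon^{4/3}$.*

## IV. Signal injection and averaging

### A. Control law

Fix a sufficient injection $(\Omega_k,\underline\rho_k)_{k\ge1}$, and let $P:=P(\Lambda)$. Let $\rho_{\rm inj}(t)$ and $V_{\rm inj}(t)$ be the real parts of $\sum_k\underline\rho_k\mathrm e^{\jmath\Omega_kt}$ and $\sum_k\underline V_k\mathrm e^{\jmath\Omega_kt}$. Put
$$\Omega_0:=0,\qquad b_0:=n(S+\nu FP)-\nu N_gP,\qquad b_k:=-N(\underline\rho_k)P,$$
and define the demodulation signals
$$\lambda(t):=\operatorname{Re}\sum_{k\ge0}Y_{\Omega_k}b_k\mathrm e^{\jmath\Omega_kt},\qquad \gamma(t):=\operatorname{Re}\sum_{k\ge0}\Gamma_{\Omega_k}b_k\mathrm e^{\jmath\Omega_kt}.$$
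With $\lambda_\xi$ the upper block of $\lambda$, the control law is the observer (8) together with
$$u=\alpha(\hat x)+aV_{\rm inj}(t),\qquad G_2(t)=\gamma(t)^T-\lambda_\xi(t)^TG_1 .\tag{17}$$
If $\hat x$ leaves a fixed small ball, $u$ is set to $0$ from then on.

The definitions of $S$, $F$ and $\Lambda_0$ give
$$n^TY_0b_0=I,\qquad \nu b_0^TY_0N_g=\nu F-\nu^2P\Lambda_0,\qquad b_0^TY_0b_0=S+\nu^2P\Lambda_0P .$$
Write $\langle\cdot\rangle$ for the time average. Since the frequencies are distinct, Lemma 2 yields
$$\dot\lambda+A^T\lambda=C^T\gamma,\qquad n^T\lambda=I,\qquad \lambda^TG=\gamma^T,\tag{18}$$
$$\big\langle\lambda^T(N(\rho_{\rm inj})+\nu N_g)\big\rangle=A_c,\qquad \big\langle\lambda^T\Sigma\Sigma^T\lambda+\gamma^T\gamma\big\rangle=S+P\Lambda_tP.\tag{19}$$
By (10) and (18), the variable $\zeta:=\lambda^Te$ obeys
$$d\zeta=\lambda^Tp\,dt+\varepsilon\big(\lambda^T\Sigma(x)\,dw-\gamma^Tdv\big).\tag{20}$$

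### B. Proof of Theorem 2(i)

The matrix $B(t):=\lambda^T(N(\rho_{\rm inj})+\nu N_g)$ is a trigonometric polynomial with mean $A_c$. Let $B_1$ be a bounded primitive of $B-A_c$. The change of variables $I+aB_1(t)$ turns $\dot\zeta=aB\zeta$ into a system with matrix $aA_c+O(a^2)$. For some $k_0>0$, its transition matrix therefore satisfies
$$\Psi(t,t')=\mathrm e^{aA_c(t-t')}+O\big(a\,\mathrm e^{-k_0a(t-t')}\big).$$

Let $\vartheta$ be the first time at which $|x_r|+|e|\ge a^{0.9}$ or $|\tau|\ge a^{2/3}$. In the stochastic integrals below, $x$ is frozen after $\vartheta$. Define
$$\zeta^0(t):=\varepsilon\int_0^t\Psi(t,t')\big(\lambda^T\Sigma(x)\,dw-\gamma^Tdv\big).$$
This process has mean zero. In its covariance, replace $\Sigma(x)$ by $\Sigma+O(a^{2/3})$, and remove the oscillating terms by integrating by parts. From (19), (16) and $\varepsilon^2=a^3$ we obtain, uniformly in $t$,
$$\mathbb E\,\zeta^0\zeta^{0T}\preceq a^2P+o(a^2)I.\tag{21}$$

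Let $\mathcal G$ be the event that, throughout $[0,T_\varepsilon]$:

- $|\tau|\le a^{0.7}$ and $|\zeta^0|\le a^{0.95}$;
- the noise terms of (9) and (10), passed through the finitely many fixed stable filters used below, are at most $a^{1.45}$.

Each bound is $a^{-0.05}$ times the natural size of the corresponding stochastic integral. The Burkholder inequality and a union bound over unit intervals show that $\mathbb P(\mathcal G^c)=O(a^k)$ for every $k$.

We now work on $\mathcal G$, before $\vartheta$. There $r\lesssim a^{2/3}$, $|\rho|\lesssim a^{0.9}$ and $|p|\lesssim a^{2/3}|e_\xi|+a^{1.8}$. The $\xi$ rows of (10) are stable, so
$$|e_\xi|\lesssim a^{1.45},\qquad |p|\lesssim a^{1.8},\qquad |p_1|\lesssim a^{2.1}.$$
By (12), $V=aV_{\rm inj}-K_ze_z+O(a^{1.45})$. The drift of $e_z$ is $O(a^{1.45})$, and so is $h$. Moreover, $(W(s)-W(0))/s$ is stable and strictly proper, and $-W(0)K_z=D$. Hence (9) gives, after reducing $k_0$ if needed,
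$$\rho=a\rho_{\rm inj}+De_z+O(a^{1.45}+a\mathrm e^{-k_0t}).\tag{22}$$
Using (7) and $e_z=\zeta+O(a^{1.45})$, the drift in (20) becomes
$$aB(t)\zeta+O(a^{2.1}+a^{1.9}\mathrm e^{-k_0t}).$$
It follows that $\zeta=\zeta^0+O(a^{1.1})$.

Thus $|x_r|+|e|\lesssim a^{0.95}$, so $\vartheta>T_\varepsilon$ on $\mathcal G$ for small $\varepsilon$. On this event,
$$\rho=a\rho_{\rm inj}+D\zeta^0+O(a^{1.1}+a\mathrm e^{-k_0t}).$$
Since $\ell$ is bounded and $\zeta^0$ is centred, (21) gives $\mathcal J_\varepsilon\le a^2\big(\mathcal P+\operatorname{tr}(qP)+o(1)\big)$. ∎

## V. A lower bound for every control law

We prove Theorem 2(ii), assuming $c>0$. The cost splits into a fast part, which buys information, and a slow part, which pays for the estimation error. On windows of length of order $1/a$, the two parts are related through a conditionally Gaussian model.

### A. A dual certificate

Let $\mathcal C$ be the closed convex cone generated by the pairs (information, price) of tones. For a smooth $Z:(-\infty,0]\to\mathbb R^{d\times d}$ with bounded support, put
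$$b_Z:=\nu N_gZ-nZ',\qquad \beta:=2\operatorname{tr}\big(q^{1/2}Z(0)\big)-\int\operatorname{tr}(b_Z^TY_0b_Z),\qquad X:=\int ZZ^T .$$

**Lemma 3.** *For every $\eta>0$ there is a $Z$ such that*
$$\mathcal P+\beta-\operatorname{tr}(X\Lambda)\ge c-\eta\qquad\text{for all }(\Lambda,\mathcal P)\in\mathcal C\text{ with }\mathcal P\le c .$$

*Proof.* By Lemma 2(b), $\operatorname{tr}\Lambda\lesssim\mathcal P$ on $\mathcal C$. The pairs in question therefore form a compact convex set. The left side is affine in the pair and concave in $Z$. By the minimax theorem [17], it suffices to show that its supremum over $Z$ is at least $c$ for each pair.

Let $(\Lambda_1,\mathcal P_1)$ come from (A4), and let $0<\delta\le1$. Replacing $\Lambda$ by $\Lambda+\delta\Lambda_1$ can only decrease the left side, and it makes $\Lambda_t\succ0$. The pair $(\Lambda+\delta\Lambda_1,\mathcal P+\delta\mathcal P_1)$ is a limit of sufficient injections, since equal frequencies can be separated slightly. So $P:=P(\Lambda+\delta\Lambda_1)$ satisfies $\mathcal P+\operatorname{tr}(qP)\ge c-\delta\mathcal P_1$.

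Take $Z(\sigma)=P\mathrm e^{-A_c^T\sigma}q^{1/2}$. By (15), $Z'-\nu FZ=S\mathrm e^{-A_c^T\sigma}q^{1/2}$. Then (14) and (16) give
$$\beta-\operatorname{tr}\big(X(\Lambda+\delta\Lambda_1)\big)=2\operatorname{tr}(qP)-\operatorname{tr}(qP).$$
Cutting off this exponentially decaying $Z$ and letting $\delta\to0$ finishes the proof. ∎

### B. Reduction to a window

Fix $0<\eta<c/4$, and take $Z$ from Lemma 3, supported in $[-H_0,0]$. Fix $H>0$, and set $T:=(H_0+H)/a$.

**Lemma 4.** *For small $\varepsilon$, for every initial state with $|x_r|,|\tau|\le a^{2/3}$ and every control law, which may depend on that state,*
$$\mathbb E\int_0^{T+1/a}\ell\,dt\ \ge\ aH(c-3\eta).$$

This lemma implies Theorem 2(ii). Choose $H$ so large that its right side is at least $a^2(c-4\eta)(T+1/a)$. Let $T'$ be the smaller of $T_\varepsilon-T-1/a$ and the first time at which $|\tau|=a^{2/3}$. By (3), $\mathbb ET'\sim T_\varepsilon$.

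Before $T'$, open a window of length $T+1/a$ whenever none is open and $|x_r|\le a^{2/3}$. Conditionally on the whole past, Lemma 4 applies to each window. At times before $T'$ outside the windows, $\ell\gtrsim a^{4/3}\gg a^2$. Summing gives
$$\mathbb E\int_0^{T_\varepsilon}\ell\,dt\ge a^2(c-4\eta)\,\mathbb ET',$$
and $\eta$ is arbitrary.

To prove Lemma 4, suppose it fails along a sequence $\varepsilon\to0$. The expected cost of the window is then $O(a)$. By conditioning on the seed, we may take the laws to be deterministic functionals of $y$.

We count the cost only until $x$ leaves a small ball, which can only decrease it. We may then modify $f,g,g_0,\Sigma,\alpha$ outside this ball so that they are bounded and Lipschitz and (5) holds everywhere. By Girsanov's theorem the modified closed loop has a solution, unique in law. Its law agrees with the original one up to the exit time.

Below, $O_P$ and $o_P$ denote orders in probability, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ are norms in time over the window. We use two standard facts about a fixed stable, strictly proper filter.

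- It maps $L^2$ boundedly into $L^2\cap L^\infty$.
- Its response to $\varphi\,dw$ is $O_P(\delta)$ in both norms if $\|\varphi\|_2=O_P(\delta)$. If $\varphi$ is bounded, the response is also $O_P(a^{-0.1})$ in the sup norm.

### C. A priori estimates

Up to the exit time, $\|\rho\|_2=O_P(a^{1/2})$. Itô's formula for $|x_r|^2$ and (9) give $\|x_r\|_\infty=O_P(a^{1/2})$. Also $\|\tau\|_\infty=O_P(a^{2/3})$. So the exit has probability $o(1)$, and
$$\|\rho\|_2+\|x\|_\infty=O_P(a^{1/2}),\qquad \|x\|_2=O_P(a^{1/6}),\qquad \|h\|_2=O_P(a).\tag{23}$$

Run the observer (8) with $G_2=0$. It is a functional of $y$, used only in the analysis. The semigroup of $A-GC$ is bounded, and its $\xi$ block is stable. The part $e^0$ of $e$ driven by the noise in (10) therefore satisfies
$$\|e^0\|_\infty+\|e^0_\xi\|_2=O_P(a),\qquad \|e_\xi^0\|_\infty=O_P(a^{1.4}).$$
The rest, $e^1:=e-e^0$, satisfies
$$|e^1(t)|\lesssim\int_0^t|p|,\qquad \|e^1_\xi\|_2+\|e^1_\xi\|_\infty\lesssim\|p\|_2 .$$

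Stop when $|e|$ reaches $a^{1/2}$. Until then, $\|r\|_\infty=O_P(a^{1/2})$ and $\|r\|_2=O_P(1)$. Also
$$|p|\lesssim r|e_\xi|+m|e|+\varepsilon^2,\qquad m:=|\rho|+a+r|e|,$$
where $\|m\|_2=O_P(a^{1/2})$ and $\int m=O_P(1)$.

It follows that $\|e_\xi\|_2\le O_P(a)+O_P(a^{1/2})\|e_\xi\|_2$, so $\|e_\xi\|_2=O_P(a)$. Hence $\int r|e_\xi|=O_P(a)$, and Gronwall's lemma gives $\|e\|_\infty=O_P(a)$. The stopping thus has probability $o(1)$. Substituting back, we obtain
$$\|e\|_\infty+\|e_\xi\|_2=O_P(a),\qquad \|p\|_2=O_P(a^{3/2}),\qquad \|e_\xi\|_\infty=O_P(a^{1.4}).\tag{24}$$
Now $\|r\|_2=O_P(a^{1/6})$, and (11) gives
$$\|p_1\|_2=O_P(a^{1/6+1.4})=o_P(\varepsilon).\tag{25}$$

### D. Slow and fast parts of the cost

Integrate (6) using Itô's formula and (23). Uniformly in $t$,
$$\int_0^t\ell=\int_0^t|V|_{\mathcal R}^2-\big[x_r^T\Pi x_r\big]_0^t+o_P(a).$$
Some $t\in[T,T+1/a]$ has $|x_r(t)|^2\le a\|x_r\|_2^2=o_P(a)$. The cost of the window is therefore at least $\int_0^T|V|_{\mathcal R}^2-o_P(a)$. From now on we work on $[0,T]$.

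For a signal $\varphi$, let $\overline\varphi$ solve
$$a^{-1/4}\dot{\overline\varphi}=\varphi-\overline\varphi,\qquad \overline\varphi(0)=0,$$
and put $\widetilde\varphi:=\varphi-\overline\varphi$. The cross term is the derivative of a square, so
$$\int_0^T|V|^2_{\mathcal R}\ge\int_0^T|\widetilde V|_{\mathcal R}^2+\int_0^T|\overline V|_{\mathcal R}^2 .$$
We have $\widetilde e_z(t)=\int_0^t\mathrm e^{-a^{1/4}(t-t')}de_z(t')$, so (10) and (24) give $\|\widetilde e_z\|_2=O_P(a^{3/4})$.

Let $U:=u-\alpha(\hat x)$, which is a bounded functional of the past of $y$. By (12), up to errors $O_P(a^{3/4})$ in $L^2$, we have $\widetilde V=\widetilde U$ and $\overline V=\overline U-K_ze_z$. Therefore $\|\widetilde U\|_2=O_P(a^{1/2})$, and
$$\int_0^{T+1/a}\ell\ \ge\ \int_0^T|\widetilde U|_{\mathcal R}^2+\int_0^T|\overline U-K_ze_z|_{\mathcal R}^2-o_P(a).\tag{26}$$

Extend $\widetilde U$ by zero outside $[0,T]$, and put $N^\circ:=N(W\widetilde U)$, where $W$ acts as a causal filter. By (9) and (23), $\|\rho-WV\|_2=O_P(a^{2/3})$. By (7), the map $V\mapsto N(WV)$ is $s$ times a stable filter. Since $\dot{\overline V}=a^{1/4}\widetilde V$, we get $\|N(W\overline V)\|_2=O_P(a^{3/4})$. Hence
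$$\|N(\rho)-N^\circ\|_2=O_P(a^{2/3}).\tag{27}$$

### E. A conditionally Gaussian model

Put
$$A(t):=A+(N^\circ(t)+\mu N_g)n^T,\qquad p_2:=p-(N^\circ+\mu N_g)e_z .$$
The matrix $A(t)$ is a bounded functional of the past of $y$, and $\|A(\cdot)-A\|_2=O_P(a^{1/2})$. By (24), (25) and (27), $\|p_2\|_2=o_P(\varepsilon)$.

Choose $K_w$ with $A+\Sigma K_w$ Hurwitz. Since $\|(A(\cdot)-A)\chi\|_2\le\|A(\cdot)-A\|_2\|\chi\|_\infty$, the following holds with probability tending to one:
$$\dot\chi=(A(t)+\Sigma K_w)\chi+\varphi,\quad\chi(0)=0\qquad\Longrightarrow\qquad\|\chi\|_2+\|\chi\|_\infty\lesssim\|\varphi\|_2 .\tag{28}$$
Define $\chi$ by $\chi(0)=0$ and
$$d\chi=\big((A(t)+\Sigma K_w)\chi+p_2\big)dt+\varepsilon(\Sigma(x)-\Sigma)\,dw .$$
The response of $A+\Sigma K_w$ to the last term is $O_P(\varepsilon a^{1/6})$ in both norms. Subtracting it and applying (28) gives
$$\|\chi\|_2+\|\chi\|_\infty=o_P(\varepsilon).\tag{29}$$

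Set
$$x^L:=x-\chi,\qquad dw^L:=dw-\varepsilon^{-1}K_w\chi\,dt,\qquad dv^L:=dv+\varepsilon^{-1}C\chi\,dt .$$
Then, exactly,
$$dx^L=\big(f(\hat x,u)+\mu g(\hat x)+A(t)(x^L-\hat x)\big)dt+\varepsilon\Sigma\,dw^L,\qquad dy=Cx^L\,dt+\varepsilon\,dv^L .\tag{30}$$

For fixed $\varepsilon$, all drifts have linear growth and all diffusion coefficients are bounded, so $\|\chi\|_\infty$ has Gaussian tails. Girsanov's theorem therefore gives a probability $\mathbb Q$ under which $(w^L,v^L)$ is a standard Brownian motion. By (29), $d\mathbb Q/d\mathbb P\to1$ in probability. The density has mean one, so
$$\|\mathbb Q-\mathbb P\|_{\rm TV}\to0.\tag{31}$$

System (30) is affine in $x^L$, with deterministic initial state and coefficients that are functionals of the past of $y$. The linear coefficient is bounded, and the constant one has moments of all orders. The conditionally Gaussian filtering theorem [18, Theorems 12.6 and 12.7] applies. It says that under $\mathbb Q$, given the past of $y$, the state $x^L(t)$ is Gaussian with covariance $\varepsilon^2P^L(t)$, where
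$$\dot P^L=A(t)P^L+P^LA(t)^T+\Sigma\Sigma^T-P^LC^TCP^L,\qquad P^L(0)=0 .$$
Write $P_z:=n^TP^Ln$.

### F. The information inequality

This step is carried out path by path, so the test functions may depend on the whole observation. Suppose that
$$\dot x^\sharp=A(t)x^\sharp+\Sigma w^\sharp,\qquad x^\sharp(0)=0,$$
and let $\mathcal E:=\int_0^t(|w^\sharp|^2+|Cx^\sharp|^2)$. Then, for every $k\in\mathbb R^d$,
$$a\,k^TP_z(t)k\ge2k^Tn^Tx^\sharp(t)-\mathcal E/a.\tag{32}$$
Indeed, with $\Psi_L$ the transition matrix of $A(t)-P^LC^TC$,
$$P^L(t)=\int_0^t\Psi_L(\Sigma\Sigma^T+P^LC^TCP^L)\Psi_L^T,\qquad x^\sharp(t)=\int_0^t\Psi_L(\Sigma w^\sharp+P^LC^TCx^\sharp).$$
The Cauchy–Schwarz inequality gives $(k^Tn^Tx^\sharp(t))^2\le k^TP_z(t)k\;\mathcal E$, which implies (32).

We construct test paths in matrix form, one path per column. By (7), the Fourier transform of $N^\circ$ is at most a constant times $\min(1,|\Omega|)$ times that of $\widetilde U$ in modulus. Solve (13) at each frequency, with this transform as forcing. This produces real functions $x^\circ,w^\circ$ on $\mathbb R$ with
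$$\dot x^\circ=Ax^\circ+\Sigma w^\circ+N^\circ .$$
By Lemma 2(b), the functions $x^\circ$, $\dot x^\circ$, $w^\circ$ and suitable primitives of $w^\circ$ and $Cx^\circ$ are all $O_P(a^{1/2})$ in $L^2(\mathbb R)$. Consequently $x^\circ$ and these primitives are also $O_P(a^{1/2})$ in the sup norm. Put
$$\mathcal I:=w^{\circ T}w^\circ+x^{\circ T}C^TCx^\circ,\qquad \Lambda^\circ:=\frac1{aH}\int_{\mathbb R}\mathcal I,\qquad \mathcal P^\circ:=\frac1{aH}\int_0^T|\widetilde U|_{\mathcal R}^2 .$$
Parseval's identity writes $(\Lambda^\circ,\mathcal P^\circ)$ as an integral over tones. Thus
$$(\Lambda^\circ,\mathcal P^\circ)\in\mathcal C.\tag{33}$$

Let $(x_0,w_0)(\sigma)$ solve (13) for $\Omega=0$ and $b=b_Z(\sigma)$, with $n^Tx_0=0$. It is linear in $(Z,Z')$. For $t\in[H_0/a,T]$ and $t'\in[0,t]$, set
$$x^\sharp(t'):=(n+x^\circ(t'))Z+ax_0,\qquad w^\sharp(t'):=w^\circ(t')Z+aw_0,$$
where $Z,x_0,w_0$ are evaluated at $a(t'-t)$. Then $x^\sharp(0)=0$, and
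$$\dot x^\sharp-A(t')x^\sharp-\Sigma w^\sharp=ax^\circ Z'+a^2x_0'-(N^\circ+\mu N_g)n^Tx^\circ Z .$$
The right side is $O_P(a)$ in $L^2$. By (28), it can be removed by changing $x^\sharp$ by $O_P(a)$ in both norms and $w^\sharp$ by $O_P(a)$ in $L^2$. This changes the energy by $O_P(a^{3/2})$, and leaves $n^Tx^\sharp(t)=Z(0)+o_P(1)$.

In the energy, the cross terms between $(x^\circ,w^\circ)$ and $(x_0,w_0)$ are $O_P(a^{3/2})$. This follows by integrating by parts with the primitives above. Summed over the columns, the energy is therefore
$$\int_0^t\operatorname{tr}(Z^T\mathcal IZ)\,dt'+a\int\operatorname{tr}(b_Z^TY_0b_Z)+o_P(a).$$
Apply (32) to the columns of $q^{1/2}$ and sum. Uniformly in $t$,
$$a\operatorname{tr}(qP_z(t))\ge\beta-\frac1a\int_0^t\operatorname{tr}(Z^T\mathcal IZ)\,dt'-o_P(1).$$

The first two terms on the right sum to at most $\beta_+:=\max(\beta,0)$, so the left side may be capped at $\beta_+$. For each $t'$, we have $a\int ZZ^Tdt\preceq X$. Integrating in $t$ gives
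$$a\int_{H_0/a}^T\min\big(a\operatorname{tr}(qP_z),\beta_+\big)\,dt\ \ge\ H\big(\beta-\operatorname{tr}(X\Lambda^\circ)\big)-o_P(1).$$
Let $\Theta_1$ be the left side plus $H\min(\mathcal P^\circ,c)$. If $\mathcal P^\circ\ge c$, then $\Theta_1\ge Hc$. Otherwise (33) and Lemma 3 apply. In both cases,
$$\Theta_1\ge H(c-\eta)-o_P(1).\tag{34}$$

### G. End of the proof

Put $e_z^L:=n^T(x^L-\hat x)$ and $\bar M:=1+3\beta_+^2/\eta$. Define
$$\Theta_2:=H\min(\mathcal P^\circ,c)+a\int_{H_0/a}^T\min\big(a^{-2}|\overline U-K_ze^L_z|_{\mathcal R}^2,\ \bar M\big)\,dt .$$
Both $\Theta_1$ and $\Theta_2$ are bounded uniformly in $\varepsilon$. By (26) and (29), the cost of the window is at least $a(\Theta_2-o_P(1))$.

Under $\mathbb Q$, given the past of $y$, the vector $a^{-1}\mathcal R^{1/2}(\overline U-K_ze_z^L)$ is Gaussian. Its covariance has trace $a\operatorname{tr}(qP_z)$. By Anderson's inequality [19], the squared norm of a Gaussian vector is stochastically smallest when the vector is centred. For a centred Gaussian vector $\varphi$ with $\mathbb E|\varphi|^2\le\beta_+$,
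$$\mathbb E\min(|\varphi|^2,\bar M)\ge\mathbb E|\varphi|^2-\mathbb E|\varphi|^4/\bar M\ge\mathbb E|\varphi|^2-\eta .$$
A vector with larger variance can first be scaled down. Therefore $\mathbb E_{\mathbb Q}\Theta_2\ge\mathbb E_{\mathbb Q}\Theta_1-H\eta$.

Using (31) twice, and then (34), we conclude that
$$\frac1a\,\mathbb E\int_0^{T+1/a}\ell\,dt\ \ge\ \mathbb E\Theta_2-o(1)\ \ge\ \mathbb E\Theta_1-H\eta-o(1)\ \ge\ H(c-2\eta)-o(1).$$
This contradicts the assumed failure of Lemma 4, and completes the proof of Theorem 2. ∎

## VI. Application to the saturated PMSM

### A. Checking the assumptions

Subtract $R\bar i+\omega_c\mathcal K\bar\psi$ from the voltage, $\bar\tau$ from the load and $\bar i\,t$ from the measurement. Take $\mu=\omega_c$ and the coordinates
$$\xi=(i-\bar i,\ \omega-\omega_c,\ \mathcal T-\tau),\qquad z .$$
Then (1) has the form (5), with $g$ the field $-\mathcal K(\psi-\bar\psi)$ acting on the flux. Convexity of $\mathcal H$ gives $\psi^Ti\gtrsim-|\psi|$, so there is no explosion.

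In the shifted voltage, the equilibria of $f$ are given by $u=R(i-\bar i)$, $\omega=\omega_c$ and $\mathcal T=\tau$. These conditions do not involve $z$, which is (A2) with $d=1$. At fixed $\xi$ we have $\partial_z\tau=-k_s$, so $\partial_z\rho$ is the vector $D$ of Section II.

The linearized equations are
$$\frac d{dt}(L\,\delta i+E\,\delta z)=\delta u-R\,\delta i+\sigma_uw_u,\qquad J\,\delta\ddot z=E^T\delta i-k_s\delta z-\delta\tau,\qquad \delta\dot\tau=\sigma_\tau w_\tau .\tag{35}$$
The voltage steers $\delta i$ freely and $E\ne0$, which gives (A1). The noises steer $\delta i$ and $\delta z$ freely, so $(A,\Sigma)$ is controllable. If the inputs and $\delta i$ vanish, then $E\,\delta\dot z=0$, and so $\xi=0$. This gives (A3).

### B. Computing the information

For the static form (14), the constraint in (13) reduces to
$$\sigma_uw_u-R\,\delta i=E\dot z+\mathcal KEz,\qquad \sigma_\tau w_\tau=-k_s\dot z .$$
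Since $E\perp\mathcal KE$, the minimum of $|\delta i|^2+|w_u|^2+w_\tau^2$ is
$$\frac{|E|^2(\dot z^2+z^2)}{R^2+\sigma_u^2}+\frac{k_s^2\dot z^2}{\sigma_\tau^2}.$$
Hence $F=0$, and $S$ and $\Lambda_0$ are as in Section II.

Now take $\Omega>0$ with $J\Omega^2\neq k_s$. The impedance $\mathcal Z$ is invertible, because its Hermitian part is $RI$. Linearize around the equilibrium $(0,z)$, and differentiate the response to a fixed harmonic voltage with respect to $z$. The derivative solves $\jmath\Omega x=Ax+N(\underline\rho)$, and its current component is $-\mathcal Z^{-1}\partial_z\mathcal Z\,\underline i$. By (35), the constraint in (13) becomes
$$\mathcal Z\,\delta i=-\partial_z\mathcal Z\,\underline i+\sigma_uw_u+\frac{\sigma_\tau Ew_\tau}{k_s-J\Omega^2}.$$
The least value of $|\delta i|^2+|w_u|^2+|w_\tau|^2$ is the numerator of (4). So $\kappa$ is the supremum of information divided by price.

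This ratio is continuous in $(\Omega,\underline V)$ for $\underline V\ne0$. It tends to zero as $\Omega\to0$, by (7) and Lemma 2(b). It also tends to zero as $\Omega\to\infty$, as one sees by taking $w=0$ in (13). Thus $\kappa$ is finite, and it is attained if it is positive.

Suppose $\kappa=0$. Then $\partial_z\mathcal Z$ vanishes for all $\Omega$, and its expansion at large $\Omega$ gives $\partial_zL=0$ and $\partial_z(EE^T)=0$. But then
$$\partial_zE=\mathcal KE-\partial_zL\,\mathcal Ki=\mathcal KE,\qquad\text{so}\qquad \partial_z(EE^T)E=|E|^2\mathcal KE\ne0 .$$
This contradiction shows that $\kappa>0$, and proves (A4).

### C. Proof of Theorem 1

Every injection has $\Lambda\le\kappa\mathcal P$, with equality for a single optimal tone. By (15),
$$c=\min_{\Lambda\ge0}\Big(\frac\Lambda\kappa+q\sqrt{\frac S{\nu^2\Lambda_0+\Lambda}}\Big).$$
This function of $\Lambda$ is strictly convex. Its minimizer is $\Lambda=\Lambda_0(\nu_c^2-\nu^2)_+$, which gives the stated values of $c$, $\mathcal P^\star$ and $P^\star$. Theorem 2 then yields (i) and (ii).

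For (iii), write $c(Q')$ for the constant associated with a weight $Q'\succ0$. It is the minimum, over single tones including the zero tone, of
$$\operatorname{tr}\Big(Q'\big(P(\Lambda)DD^T+\tfrac12\operatorname{Re}\underline\rho\,\underline\rho^*\big)\Big).$$
For $Q'$ near $Q$, this minimum may be taken over a fixed compact set of tones. Indeed, the optimal frequencies stay away from $0$ and $\infty$, the optimal prices are bounded, and $\nu^2\Lambda_0+\Lambda$ stays bounded below. By Danskin's theorem [20], the supergradients of the concave function $c(\cdot)$ at $Q$ are the convex combinations of the minimizing matrices.

Let $\Xi$ be a limit point of $\varepsilon^{-4/3}\Xi_\varepsilon$. Applying (i) to the same laws with the weight $Q'$ gives $\operatorname{tr}(Q'\Xi)\ge c(Q')$, with equality at $Q'=Q$. So $\Xi$ is a supergradient, which proves (iii). ∎

## VII. Conclusion

In the small-noise regime considered here, no causal law improves on signal injection at leading order for systems satisfying (A1)–(A4). For the saturated PMSM, one sinusoid suffices. The derivative of the impedance with respect to position determines its frequency and direction, and its amplitude vanishes at an explicit critical speed.

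The analysis assumes a known model, a synchronized start and a horizon over which the load changes little. It does not cover initial position detection or inverter nonlinearities. It gives no rate of convergence, and its predictions have not been tested experimentally.
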